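\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{definition}{\par\medskip\noindent{\bf Definition:}}{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Beyond Trimmed Means: Optimal Benchmark Design with Dispersed Prices and Heterogeneous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which price benchmark is most expensive to manipulate when each distorted price carries a fixed and a variable cost? Hernando-Veciana (2025) answers this question in special cases. I answer it for every symmetric, single-peaked price distribution and every continuous variable cost that is nondecreasing in the size of the distortion. If the variable cost is concave, one explicit M-estimator is optimal for all these distributions and all sizes of bias, and the best trimmed mean can fall short of it by an unbounded factor. With a positive fixed cost, concavity is also necessary for such a universal rule to exist. For other costs, an M-estimator tuned to the distribution and the bias is optimal, and its cost of manipulation is the value of a transport problem. In a heterogeneous market with a common central price and summable costs, it is optimal to add the scores of the subpopulations, whether or not their costs are proportional.

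\medskip
\noindent\textbf{Key Words:} Financial benchmarks, oracles, manipulation, M-estimators, optimal transport.

\medskip
\noindent\textbf{JEL Classification:} G14, D47, D82, C61.
\end{abstract}

\section{Introduction}

A \emph{benchmark} turns many market prices into the single number on which a contract settles. Whoever gains from a higher or lower settlement has a reason to distort those prices. In decentralised finance, for instance, a trader who moves a price oracle far enough can trigger the liquidation of a loan. The designer's defence is to choose a formula that makes such a move expensive.

\citet{hv} gives this problem a precise form. A manipulator pays a fixed cost $k$ for each price it touches and a variable cost $c(q)$ for moving that price by $q$. Unmanipulated prices have a symmetric, single-peaked distribution, and the designer maximises the least cost of creating a bias $\Delta$. He shows that the median is optimal without variable costs. The mean is optimal with convex variable costs when the fixed cost is small enough, and in one further knife-edge case. A trimmed mean is optimal, under conditions on the cost function, when all unmanipulated prices coincide.

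His analysis leaves three cases open. The first is that of dispersed prices, outside the regimes just listed for the mean and the median. It includes the strictly concave costs that he derives from the fees of a constant-product market maker. The second is an intermediate range of fixed costs, in which the optimum is unknown even without dispersion. The third is a heterogeneous market whose fixed and variable costs are not proportional across subpopulations. This paper solves all three.

My first main result (Proposition~\ref{pr:concave}) concerns concave variable costs. If $G$ is the distribution of observed prices, the designer should publish the number $b$ that solves
\begin{equation}\label{eq:rule}
\int \sgn(p-b)\,\bigl[k+c(2|p-b|)\bigr]\,dG(p)=0 .
\end{equation}
Each price pulls the benchmark towards itself with a force equal to the cost of moving that price to its mirror image on the other side of the benchmark. This rule is optimal for every $\Delta$ and every symmetric, single-peaked distribution, so the designer needs to know neither. The reason is that no move buys a change in the total force more cheaply than a reflection does. Reflections alone can make prices symmetric around the manipulator's target, and no formula can defend against that outcome.

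The gain over trimming is strict. With a strictly single-peaked density and a concave, strictly increasing variable cost, no trimmed mean is optimal at any bias unless the total cost is linear. In an example with square-root costs, the ratio between the cost of manipulating \eqref{eq:rule} and that of manipulating the best trimmed mean is unbounded as $\Delta\to0$ (Proposition~\ref{pr:trim}).

My second main result (Proposition~\ref{pr:general}) drops all assumptions on curvature. For any continuous, nondecreasing variable cost, the highest attainable cost of manipulation is the value of an optimal transport problem on the line. It is attained by a rule like \eqref{eq:rule}, with a force, or \emph{score}, that may now depend on $\Delta$ and on the distribution. The score is explicit without dispersion. With dispersion it is built from the dual solution of the transport problem.

For strictly convex costs and $k>0$, this result tells exactly when the mean is optimal. Where it is not, an explicit rule secures at least half of the optimum (Proposition~\ref{pr:convex}). Some tuning is unavoidable if exact optimality is wanted: with $k>0$ and no dispersion, a benchmark that is optimal at every bias exists only if $c$ is concave (Proposition~\ref{pr:necessary}).

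Finally, the problem of a heterogeneous market separates (Proposition~\ref{pr:het}). If the subpopulations share a central price and have summable costs, the designer finds a score for each of them in isolation and adds the results. No relation between their fixed and variable costs is needed.

I take from \citet{hv} the model, the criterion, and the idea of bounding all benchmarks at once by a manipulation that preserves symmetry. What I add is that the best bound of this kind is always attained, together with the rules that attain it. The nearest later work that I know is \citet{mmm}. They consider finitely many constant-product pools that start from a common price, and optimise the weights within the classes of weighted means and weighted medians. I optimise over all formulas and allow dispersion, but I do not treat the indivisibility of pools. Other models of benchmark design are studied by \citet{dd} and \citet{bfm}.

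Rules such as \eqref{eq:rule} are the M-estimators of \citet{huber64}, who also proved that the median has minimax bias under contamination. The idea of obtaining an optimal M-estimator by separating the neighbourhoods of two shifted distributions is due to \citet{huber68}. \citet{vpz} use duality in a related way for mean estimation under moment conditions. Transport duality has been applied to adversarial classification by \citet{bcm} and to robust testing by \citet{xgx}. \citet{cd} prove minimax properties of the sample mean under Wasserstein perturbations of order at least one, which correspond to convex costs with $k=0$. \citet{jygs} obtain M-estimators between the mean and the median from a different criterion, a trade-off between variance and sensitivity.

The concave case also has antecedents in analysis. For a concave modulus of continuity $\omega$, the function $\frac12\sgn(x)\,\omega(2|x|)$ is the classical extremal function in the symmetric case of the Korneichuk--Stechkin lemma; see \citet{korn}, and \citet{bag} for the link with mass transfer. That concave transport costs leave common mass in place and favour nested moves is known from \citet{gm} and \citet{mccann}. Proposition~\ref{pr:concave} brings these ideas to benchmark design.

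Section~\ref{sec:model} sets out the model. Section~\ref{sec:opt} treats a homogeneous market, Section~\ref{sec:het} a heterogeneous one, and Section~\ref{sec:concl} discusses what remains open. The proofs are collected in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

\emph{Unmanipulated prices} have a distribution $F$ that is symmetric around a point $P$. Either $F$ is degenerate at $P$, the case of \emph{no dispersion}, or it has a density $f$ that is nonincreasing in $|p-P|$. The density is \emph{strictly single-peaked} if it is strictly decreasing in $|p-P|$ on the whole line. I assume this only where stated.

Moving a price by $q$ costs
\[
C(q)\equiv k\,\mathbf 1_{\{q\neq0\}}+c(q).
\]
Here $k\ge0$, and $c$ is continuous, even, nondecreasing on $[0,\infty)$ and zero at zero. Concavity and convexity of $c$ always refer to $[0,\infty)$. A \emph{strategy} of the manipulator is a joint distribution of an unmanipulated price $X\sim F$ and a manipulated price $Y$. Its cost is $\E\,C(Y-X)$, and the distribution of $Y$ is denoted by $G$. This is the model of \citet{hv}, without his assumptions of differentiability and strict monotonicity.

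A \emph{benchmark} $B$ is a location functional: it assigns a number $B(G)$ to each distribution, and this number rises by $a$ when all prices rise by $a$. It is \emph{symmetric} if it returns the centre of every symmetric distribution. The $\tau$-trimmed mean averages the quantiles of $G$ over ranks in $(\tau,1-\tau)$. It is the mean for $\tau=0$, and it is defined as the median for $\tau=1/2$.\footnote{The median is the midpoint of the interval of medians. The mean is considered only for distributions that have one.}

A \emph{score} is an odd, nondecreasing function $\psi:\R\to\R$. Its benchmark $B_\psi(G)$ is the point at which the nonincreasing function $b\mapsto\int\psi(p-b)\,dG(p)$ changes sign. The following definition deals with ties and heavy tails. Let $T_n(t)\equiv\max\{-n,\min\{t,n\}\}$ and
\begin{equation}\label{eq:S}
S_n(b)\equiv\int T_n\bigl(\psi(p-b)\bigr)\,dG(p),
\end{equation}
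and put
\[
b^-\equiv\sup\{b:\liminf_n S_n(b)>0\},\qquad
b^+\equiv\inf\{b:\limsup_n S_n(b)<0\}.
\]
Each $S_n$ is nonincreasing, so $b^-\le b^+$. Set $B_\psi(G)=(b^-+b^+)/2$ if both are finite, and use the median otherwise. This functional commutes with translations and reflections, so it is a symmetric benchmark. The truncation can be ignored whenever the score is integrable.

\section{Optimal Benchmarks}\label{sec:opt}

Benchmarks are ranked by what it costs to bias them.

\begin{definition}
The \emph{resistance} $R_B(\Delta)$ of a benchmark $B$ at $\Delta>0$ is the infimum of the costs of the strategies for which $|B(G)-P|\ge\Delta$. A symmetric benchmark is \emph{optimal at $\Delta$} if no symmetric benchmark has a higher resistance at $\Delta$.\footnote{\citet{hv} asks for a bias of exactly $\Delta$. My upper bounds use strategies with a bias of exactly $\Delta$, and my lower bounds cover all biases of at least $\Delta$. The benchmarks shown to be optimal below are therefore optimal under either convention.}
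\end{definition}

One way to bias every symmetric benchmark is to sort prices into pairs and move each pair until its midpoint is $P+\Delta$. The cheapest way to raise the sum of two prices by $q$ costs
\[
D(q)\equiv\min_{a\in\R}\{C(a)+C(q-a)\}.
\]
The function $D$ is even, $D(0)=0$, and for $q>0$,
\begin{equation}\label{eq:D}
D(q)=\min\Bigl\{k+c(q),\ 2k+\min_{0\le a\le q}\bigl[c(a)+c(q-a)\bigr]\Bigr\}.
\end{equation}
Thus $D\le C$, and $D$ is nondecreasing on $[0,\infty)$, lower semicontinuous, and continuous away from zero. The cheapest pairing costs
\begin{equation}\label{eq:V}
V(\Delta)\equiv\frac12\min_{X\sim F,\ X'\sim F}\E\,D\bigl(2(P+\Delta)-X-X'\bigr),
\end{equation}
where the minimum is over joint distributions. It is attained \citep[Theorem~4.1]{villani}, and the choice $X'=2P-X$ shows that it is finite.

For a bound in the other direction, I use a function $u$ that limits the score, net of cost, that the manipulator can extract from each price.

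\begin{definition}
A score $\psi$ \emph{secures} the amount $v$ at $\Delta$ if there is a nondecreasing $u:\R\to\R$ such that
\begin{gather}
\psi(y)\le u(x)+C(y-x)\quad\text{for all }x,y\in\R,\label{eq:c1}\\
\lim_{b\uparrow\Delta}\liminf_{n}v_n(b)\ge v,\quad\text{where } v_n(b)\equiv-\E\,T_n\bigl(u(X-P-b)\bigr).\label{eq:c2}
\end{gather}
\end{definition}

\begin{proposition}\label{pr:bounds}
(i) Some strategy of cost $V(\Delta)$ makes $G$ symmetric around $P+\Delta$. Hence $R_B(\Delta)\le V(\Delta)$ for every symmetric benchmark $B$.

(ii) If $\psi$ secures $v$ at $\Delta$, then $R_{B_\psi}(\Delta)\ge v$.
\end{proposition}

It is therefore enough to find a score that secures $V(\Delta)$. Condition \eqref{eq:c1} is checked one price at a time, which avoids the nonconvex problem that the manipulator faces. With concave costs, one score serves for all $F$ and $\Delta$.

\begin{proposition}\label{pr:concave}
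Suppose $c$ is concave and $k\ge0$, and let
\[
\psi_C(x)\equiv\tfrac12\sgn(x)\,\bigl[k+c(2|x|)\bigr].
\]
For every $F$ and every $\Delta>0$, the score $\psi_C$ secures $V(\Delta)$, so its benchmark is optimal at $\Delta$. Its resistance is $V(\Delta)=C(2\Delta)/2$ without dispersion, and otherwise
\begin{equation}\label{eq:Vconc}
V(\Delta)=\frac12\int_0^\infty\bigl[k+c(2x)\bigr]\bigl[f(P+\Delta-x)-f(P+\Delta+x)\bigr]\,dx .
\end{equation}
\end{proposition}

This is the rule \eqref{eq:rule}. The concave case of Proposition~4 in \citet{hv} assumes no dispersion, imposes a monotonicity condition on the derivatives of the cost, and chooses the trimming as a function of $\Delta$. Proposition~\ref{pr:concave} needs none of these. It contains his result on the median as the case $c=0$.

\begin{remark}
For $c(q)=\beta|q|$, and $G$ continuous with a finite mean, the rule reads
\[
\beta\,\bigl(\operatorname{mean}(G)-b\bigr)=k\,\bigl(G(b)-\tfrac12\bigr).
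\]
For $\beta,k>0$, its solution lies between the mean and the median and moves towards the median as $k/\beta$ grows. By \eqref{eq:nu} in the appendix, its resistance is
\begin{equation}\label{eq:Vlin}
\beta\Delta+\tfrac k2\Pr(|X-P|<\Delta).
\end{equation}
The first term is the resistance of the mean under the variable cost alone. The second is that of the median under the fixed cost alone. The optimal rule collects both in full.
\end{remark}

Trimming does not achieve this once prices are dispersed.

\begin{proposition}\label{pr:trim}
(i) Suppose $f$ is strictly single-peaked, $c$ is concave and strictly increasing, and either $k>0$ or $c$ is not linear. Then no $\tau$-trimmed mean, $\tau\in[0,1/2]$, is optimal at any $\Delta>0$.

(ii) Let $k=0$, $c(q)=\sqrt{|q|}$, and $f(p)=\frac14|p-P|^{-1/2}$ for $0<|p-P|\le1$. For $\Delta<1/2$, every trimmed mean has resistance at most $2\Delta$, whereas
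\[
V(\Delta)\ge\frac{\Delta}{8}\log\frac1{2\Delta}.
\]
\end{proposition}

With dispersion, the cheapest symmetric manipulation reflects prices that lie at many different distances from the target. Against a trimmed mean, the manipulator can cut the longest of these moves short and lose nothing. Under $\psi_C$, every shortened move gives up at least as much score as it saves in cost.

I now turn to arbitrary costs. Write $\med$ for the middle one of three numbers.

\begin{proposition}\label{pr:general}
For all $k$, $c$ and $F$ as in Section~\ref{sec:model} and every $\Delta>0$, some score secures $V(\Delta)$ at $\Delta$. Its benchmark is optimal at $\Delta$, and the highest resistance of a symmetric benchmark is exactly $V(\Delta)$.

Without dispersion, $V\equiv V(\Delta)=D(2\Delta)/2$, and one such score is
\begin{equation}\label{eq:nodisp}
\psi(x)=
\begin{cases}
\med\bigl\{V-C(\Delta-x),\ Vx/\Delta,\ C(\Delta+x)-V\bigr\}&\text{if }|x|\le\Delta,\\
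V\sgn(x)&\text{if }|x|>\Delta.
\end{cases}
\end{equation}
\end{proposition}

It follows that the sufficient condition in Proposition~1 of \citet{hv} is also necessary. A symmetric benchmark is optimal at $\Delta$ if and only if one of its cheapest manipulations preserves symmetry.

The main step in the proof is to make the score monotone, which duality alone does not do. Single-peakedness implies that the value of \eqref{eq:V} would be the same if downward moves were free, and that modified problem has a monotone dual solution.

Consider next a strictly convex $c$ and $k>0$. Let $m\equiv\inf_{q>0}C(q)/q$ be the lowest average cost, which is positive. Let $\delta_{\min}$ be the unique distortion that attains it, with $\delta_{\min}=\infty$ if there is none.

\begin{proposition}\label{pr:convex}
Suppose $c$ is strictly convex and $k>0$.

(i) Let $F$ have a finite mean. The mean is optimal at $\Delta$ if and only if either $\delta_{\min}\le\Delta$, or $\delta_{\min}$ is finite and $X$ and $X+2\Delta$ have the same distribution modulo $\delta_{\min}$.

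(ii) The benchmark with score $\frac k2\sgn(x)+mx$ has resistance at least $V(\Delta)/2$ for every $F$ and every $\Delta\le\delta_{\min}$.
\end{proposition}

Suppose $\Delta<\delta_{\min}<\infty$ and the characteristic function of $F$ does not vanish at $2\pi/\delta_{\min}$, as with normal prices or no dispersion. The condition in (i) then forces $2\Delta/\delta_{\min}$ to be an integer, so $\delta_{\min}=2\Delta$. For these distributions, the two cases in Proposition~3 of \citet{hv} are the only ones in which the mean is optimal.

In particular, take no dispersion and $\delta_{\min}\in(\Delta,2\Delta)$. His Proposition~5 shows that the mean beats all other trimmed means in this range. The score \eqref{eq:nodisp} does strictly better, with resistance
\[
V(\Delta)=\min\bigl\{k+c(\Delta),\ \tfrac12\bigl(k+c(2\Delta)\bigr)\bigr\}.
\]
For $c(q)=q^2$, $k=2$ and $\Delta=1$, this is $3$, against $2\sqrt2$ for the mean.

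The scores in Proposition~\ref{pr:general} depend on $\Delta$. With a positive fixed cost, this dependence cannot be removed in general.

\begin{proposition}\label{pr:necessary}
Suppose $k>0$ and there is no dispersion. A benchmark that is optimal at every $\Delta>0$ exists if and only if $c$ is concave.
\end{proposition}

Thus, for $k>0$, Proposition~\ref{pr:concave} covers every cost function that admits a single optimal rule for all distributions and all biases.

\section{Benchmarks for a Heterogeneous Market}\label{sec:het}

Now let prices come from a finite or countable set $I$ of subpopulations, such as venues or trading periods, with masses $\mu_i>0$ that sum to one. Subpopulation $i$ has a distribution $F_i$ and a cost $C_i$, with components $k_i$ and $c_i$, as in Section~\ref{sec:model}. The $F_i$ share the centre $P$, and some of them may be degenerate while others are not. I assume that costs are summable: $\sum_i\mu_iC_i(q)<\infty$ for every $q$. This is automatic if $I$ is finite.

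The manipulator chooses a strategy for each subpopulation and pays the $\mu$-weighted sum of their costs. A benchmark may depend on the whole family $(G_i)_{i\in I}$ of manipulated probability distributions.

\begin{definition}
As in \citet{hv}, a benchmark is \emph{symmetric$^*$} if it returns the common centre whenever all the $G_i$ are symmetric around one point. It is \emph{optimal$^*$ at $\Delta$} if it has the highest resistance at $\Delta$ in this class.
\end{definition}

A family of scores $(\psi_i)_{i\in I}$ defines a symmetric$^*$ benchmark as before, with \eqref{eq:S} replaced by
\[
S_n(b)\equiv\sum_{i\in I}\mu_i\int T_n\bigl(\psi_i(p-b)\bigr)\,dG_i(p)
\]
and with the median of $\sum_i\mu_iG_i$ as the default value. Let $V_i(\Delta)$ be the value \eqref{eq:V} for $F_i$ and $C_i$.

\begin{proposition}\label{pr:het}
The highest resistance at $\Delta$ of a symmetric$^*$ benchmark is $\sum_i\mu_iV_i(\Delta)$. It is attained by taking as $\psi_i$ the score constructed for $(F_i,C_i,\Delta)$ in the proof of Proposition~\ref{pr:general}. Whenever $c_i$ is concave, one may take $\psi_{C_i}$ instead. In particular, if all the $c_i$ are concave, the benchmark defined by
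\begin{equation}\label{eq:hetrule}
\sum_{i\in I}\mu_i\int\sgn(p-b)\,\bigl[k_i+c_i(2|p-b|)\bigr]\,dG_i(p)=0
\end{equation}
is optimal$^*$ at every $\Delta>0$ for all such families $(F_i)_{i\in I}$.
\end{proposition}

When both kinds of cost are present, Proposition~7 of \citet{hv} assumes no dispersion and costs $C_i$ that are multiples of one function. The obstacle he identifies is that fixed and variable costs call for different weights. Scores remove this obstacle, because the relative influence of two subpopulations can vary with the distance from the benchmark. In \eqref{eq:hetrule}, fixed costs determine the influence of prices close to $b$, and variable costs matter more for prices further away.

For example, take finitely many subpopulations with $c_i(q)=\beta_i|q|$ and continuous $G_i$ with finite means. Then \eqref{eq:hetrule} becomes
\[
\sum_i\mu_i\beta_i\bigl(\operatorname{mean}(G_i)-b\bigr)=\sum_i\mu_ik_i\bigl(G_i(b)-\tfrac12\bigr).
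\]
The left side vanishes at the mean weighted by marginal costs, and the right side at the median weighted by fixed costs. Both sets of weights enter one equation. The rule \eqref{eq:hetrule} applies equally to the concave fee costs of constant-product pools computed in Appendix~B of \citet{hv}, with any combination of depths, fee rates and fixed costs across finitely many pools.

\section{Conclusion}\label{sec:concl}

For symmetric, single-peaked prices, the designer can always force the manipulator to pay as much as it would cost to make prices symmetric around the target. An M-estimator is enough to do so, and optimal scores add across subpopulations. With concave variable costs, the score can be read directly from the cost function.

Several questions remain. For dispersed prices and general nonconcave costs, I obtain the optimal score from a transport problem and have no closed form for it. I do not know whether the factor one half in Proposition~\ref{pr:convex} is the best that a rule independent of $F$ and $\Delta$ can guarantee. The analysis also keeps three features of the original model: symmetric unmanipulated prices, divisible subpopulations, and known costs. Relaxing any of them, or adding a concern for statistical efficiency, would require further arguments.

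\appendix

\section{Proofs}\label{app}

Throughout, $P=0$ unless stated otherwise. I use two properties of truncation. First, if $t\le s+a$ with $a\ge0$, then $T_n(t)\le T_n(s)+a$. Second, if $s\le t$ are real, then $T_n(t)-T_n(s)$ is nonnegative and increases to $t-s$.

\subsection{Proof of Proposition \ref{pr:bounds}}

\begin{proof}
(i) Let $(X,X')$ attain \eqref{eq:V}, and put $Q=2\Delta-X-X'$. Let $a(q)$ be a Borel choice of minimiser in the definition of $D(q)$. Set $Y=X+a(Q)$ and $Y'=X'+Q-a(Q)$, so that $Y+Y'=2\Delta$. The equal mixture of the laws of $(X,Y)$ and $(X',Y')$ is a strategy. Its cost is $\frac12\E D(Q)=V(\Delta)$, and its manipulated distribution is symmetric around $\Delta$.

(ii) Take a strategy of cost $K<v$. By \eqref{eq:c1},
\[
T_n\bigl(\psi(Y-b)\bigr)\le T_n\bigl(u(X-b)\bigr)+C(Y-X),
\]
and taking expectations gives
\begin{equation}\label{eq:key}
S_n(b)\le K-v_n(b).
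\end{equation}
By \eqref{eq:c2}, there is $b\in(0,\Delta)$ with $\liminf_nv_n(b)>K$. Then $\limsup_nS_n(b)<0$, so $b^+\le b$. The law of $(-X,-Y)$ is also a strategy of cost $K$, and the same argument applied to it gives $b^-\ge-b$. Hence $-b\le b^-\le b^+\le b$, and $|B_\psi(G)|<\Delta$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:concave}}

\begin{proof}
Write $\psi=\psi_C$ and take $u=\psi$. The function $C$ is concave on $[0,\infty)$ and vanishes at zero, so it is subadditive there. Condition \eqref{eq:c1} is trivial for $y\le x$. If $x\le0\le y$, concavity gives
\[
\psi(y)-\psi(x)=\tfrac12\bigl[C(2y)+C(2|x|)\bigr]\le C(y-x).
\]
If $0<x<y$, subadditivity gives
\[
\psi(y)-\psi(x)\le\tfrac12C\bigl(2(y-x)\bigr)\le C(y-x).
\]
The case $x<y<0$ follows because $\psi$ is odd.

For $b>0$ and Borel sets $A\subset(0,\infty)$, define
\[
\nu_b(A)\equiv\Pr(b-X\in A)-\Pr(X-b\in A).
\]
This is a nonnegative measure. Without dispersion it is the unit mass at $b$. Otherwise it has density $f(b-x)-f(b+x)$, which is nonnegative because $|b-x|<b+x$. Since $\psi$ is odd,
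\[
0\le v_n(b)=\int T_n(\psi)\,d\nu_b\ \uparrow\ W(b)\equiv\int\psi\,d\nu_b .
\]
Moreover, $\liminf_{b\uparrow\Delta}W(b)\ge W(\Delta)$. Without dispersion this holds because $\psi$ is continuous at $\Delta$. With a density it follows from Fatou's lemma, as $f$ is continuous almost everywhere. So $\psi$ secures $W(\Delta)$, and Proposition~\ref{pr:bounds} gives $W(\Delta)\le V(\Delta)$.

For the reverse inequality, pair the prices at $\Delta+x$, $x>0$, with an equal mass of prices at $\Delta-x$, in both orders. These pairs contribute nothing to \eqref{eq:V}. The remaining prices lie at $\Delta-x$, with $x$ distributed according to $\nu_\Delta$. Pairing each of them with itself gives
\[
V(\Delta)\le\tfrac12\int D(2x)\,d\nu_\Delta(x)\le W(\Delta).
\]
Thus $V(\Delta)=W(\Delta)$, which is the stated value.
\end{proof}

By the symmetry of $F$, $\nu_\Delta((x,\infty))=\Pr(x-\Delta<X\le x+\Delta)$ for $x\ge0$. As a function of $x\in\R$, the right side is even almost everywhere and integrates to $2\Delta$. Therefore
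\begin{equation}\label{eq:nu}
\nu_\Delta\bigl((0,\infty)\bigr)=\Pr(|X|<\Delta),\qquad\int x\,d\nu_\Delta(x)=\Delta .
\end{equation}

\subsection{Proof of Proposition \ref{pr:trim}}

\begin{proof}
(i) Consider the strategy that moves mass $\frac12\nu_\Delta(dx)$ from $\Delta-x$ to $\Delta+x$. It costs $V(\Delta)$ and makes $G$ symmetric around $\Delta$. Strict single-peakedness gives $\nu_\Delta$ a positive density on $(0,\infty)$.

If $\tau>0$, choose $t>\Delta$ with $\Pr(Y<t)>1-\tau$, and stop at $t$ every move that would have ended above $t$. The $\tau$-trimmed mean is still $\Delta$. A positive mass of moves has been shortened, so the cost is strictly below $V(\Delta)$.

If $\tau=0$, let $m=\lim_{q\to\infty}C(q)/q$. Moving a mass $\Delta/q$ up by $q$, with $q\to\infty$, shows that the mean has resistance at most $m\Delta$. On $[0,\infty)$ the function $C(q)-mq$ is concave, nonnegative and not identically zero, so it is positive for $q>0$. By \eqref{eq:Vconc} and \eqref{eq:nu}, $V(\Delta)>m\int x\,d\nu_\Delta=m\Delta$.

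In both cases the benchmark of Proposition~\ref{pr:concave} has strictly higher resistance.

(ii) Here $\psi_C'(x)=1/(2\sqrt{2x})$ for $x>0$. For $\Delta<x<1/2$,
\[
\nu_\Delta\bigl((x,\infty)\bigr)\ge2\Delta f(2x)=\frac{\Delta}{2\sqrt{2x}} .
\]
Hence
\[
V(\Delta)=\int_0^\infty\psi_C'(x)\,\nu_\Delta\bigl((x,\infty)\bigr)\,dx\ge\int_\Delta^{1/2}\frac{\Delta}{8x}\,dx=\frac\Delta8\log\frac1{2\Delta}.
\]

To manipulate the median, move all prices in $(-\Delta,\Delta)$ to $\Delta$. Their mass is $\sqrt\Delta$, so this costs at most $\sqrt2\,\Delta$.

For $\tau<1/2$, write $X=g(U)$, where $g(w)=w|w|$ and $U$ is uniform on $[-1,1]$. Put $s=1-2\tau$, and let $r\in(0,1)$ solve $r\max\{r,s\}=\Delta$. Move the prices with $U\in(-s,-s+r)$ to $g(s+r)$. Their mass is $r/2$, and each travels at most $(s+r)^2+s^2\le5\max\{r,s\}^2$. The cost is therefore at most $\sqrt5\,\Delta/2$.

For every $w\in(-s,s)$ we have $\Pr(Y\le g(w+r))\le(1+w)/2$. So the quantile of $G$ at rank $(1+w)/2$ is at least $g(w+r)$, and the trimmed mean is at least
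\[
\frac1{2s}\int_{-s}^sg(w+r)\,dw=\frac{(r+s)^3-|r-s|^3}{6s}.
\]
This equals $rs+r^3/(3s)$ if $r\le s$, and $r^2+s^2/3$ if $r\ge s$. In both cases it is at least $\Delta$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:general}}

The proof uses the following facts from \citet[Theorem~4.1, Lemmas~4.3 and~4.4, and Theorem~5.10(ii)]{villani}. Let $\lambda$ and $\rho$ be probability measures on $\R$. Let $d:\R^2\to[0,\infty)$ be lower semicontinuous, and suppose that some coupling $\pi$ of $\lambda$ and $\rho$ has finite cost $\int d(x,z)\,d\pi$. Then the couplings of least cost form a nonempty, weakly compact set. For each such coupling $\pi$ there are functions $\varphi:\R\to(-\infty,\infty]$ and $\chi:\R\to[-\infty,\infty)$ with $\chi(z)-\varphi(x)\le d(x,z)$ everywhere and with equality $\pi$-almost surely.

\begin{proof}
By Proposition~\ref{pr:bounds}, it suffices to construct a score that secures $V\equiv V(\Delta)$. For use in Proposition~\ref{pr:het}, I also verify that
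\begin{equation}\label{eq:lower}
v_n(b)\ge-2C(4\Delta)\quad\text{for all $n$ and all }b\in(0,\Delta).
\end{equation}

\medskip
\noindent\textit{Case 1: no dispersion.} Equation \eqref{eq:V} gives $V=D(2\Delta)/2$. Let $\psi$ be given by \eqref{eq:nodisp}. The three entries are nondecreasing on $[-\Delta,\Delta]$. Replacing $x$ by $-x$ changes their signs and exchanges the first and the third. At $x=-\Delta$ they are $V-C(2\Delta)\le-V$, $-V$ and $-V$. As $x\downarrow-\Delta$ they tend to $V-C(2\Delta)$, $-V$ and $k-V$. In both cases the middle value is $-V$. So $\psi$ is a uniformly continuous score with $|\psi|\le V$.

Let $u(x)=\sup_q\{\psi(x+q)-C(q)\}$. This function is nondecreasing and continuous, satisfies \eqref{eq:c1}, and has $|u|\le V$. The last bound gives \eqref{eq:lower}. By continuity, \eqref{eq:c2} with $v=V$ follows from $u(-\Delta)\le-V$, that is, from
\[
\psi(y)\le C(\Delta+y)-V\quad\text{for all }y.
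\]
For $y<-\Delta$ this is clear. For $y>\Delta$ it follows from $C(2\Delta)\ge2V$. For $|y|\le\Delta$, the definition of $D$ shows that the first entry in \eqref{eq:nodisp} is at most the third, so the middle value is also at most the third.

\medskip
\noindent\textit{Case 2: $F$ has a density.} Let $\lambda$ be the law of $X-\Delta$. Let $\rho$ be the law of $X+\Delta$, which is also that of $\Delta-X$. Then $2V$ is the least value of $\int D(z-x)\,d\pi(x,z)$ over couplings of $\lambda$ and $\rho$. The mirror map $(x,z)\mapsto(-z,-x)$ sends couplings to couplings and preserves $z-x$. Single-peakedness gives $\rho\le\lambda$ on $(-\infty,0)$. Put $D^+(q)=D(\max\{q,0\})$ and $C^+(q)=C(\max\{q,0\})$. Both are nondecreasing and lower semicontinuous.

\smallskip
\noindent\textit{Step 1: the least value of $\int D^+(z-x)\,d\pi$ is also $2V$.}
Among the minimisers, choose $\pi$ with the largest mass on the diagonal. This is possible because the mass of a closed set is upper semicontinuous. The off-diagonal part $\pi'$ of $\pi$ has marginals $\lambda-\sigma$ and $\rho-\sigma$ for some measure $\sigma$.

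Let $\gamma$ be the restriction of $\pi$ to $\{z<x,\ z<0\}$. Its second marginal lives on $(-\infty,0)$ and is at most $\rho-\sigma$, hence at most $\lambda-\sigma$. So there is a measure $\gamma'\le\pi'$ whose first marginal is the second marginal of $\gamma$. Glue them into a measure on triples $(x,z,w)$ under which $(x,z)$ has law $\gamma$ and $(z,w)$ has law $\gamma'$. Let $\gamma''$ be the sum of the laws of $(x,w)$ and $(z,z)$. Then
\[
\pi+\tfrac12(\gamma''-\gamma-\gamma')
\]
is nonnegative and is a coupling of $\lambda$ and $\rho$. It costs no more than $\pi$, because $x>z$ implies $D^+(w-x)\le D^+(w-z)$. It has more mass on the diagonal unless $\gamma=0$. Hence $\gamma=0$.

The same argument applied to the mirror image of $\pi$ gives $\pi\{z<x,\ x>0\}=0$. If $z<x$, then $z<0$ or $x>0$. So $z\ge x$ almost surely, and $\int D^+(z-x)\,d\pi=\int D(z-x)\,d\pi\ge2V$. The opposite inequality holds because $D^+\le D$.

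\smallskip
\noindent\textit{Step 2: a monotone dual solution.}
Average $\pi$ with its mirror image, so that it becomes a mirror-invariant minimiser. Take $\varphi$ and $\chi$ as above for the cost $D^+(z-x)$. Replace them by the nondecreasing functions $\inf_{x'\ge x}\varphi(x')$ and $\sup_{z'\le z}\chi(z')$. The dual inequality survives because $D^+$ is nondecreasing. Each original function is finite somewhere, so this inequality keeps $\varphi>-\infty$ and $\chi<\infty$. Almost sure equality survives because $\varphi$ has not risen and $\chi$ has not fallen.

Define $u(x)=\frac12[\varphi(x)-\chi(-x)]$, a nondecreasing function with values in $(-\infty,\infty]$. Averaging the dual inequalities at $(x,z)$ and $(-z,-x)$ gives
\begin{equation}\label{eq:dual}
-u(-z)-u(x)\le D^+(z-x)\ \text{ for all $x,z$, with equality $\pi$-almost surely.}
\end{equation}
Let $(l,r)$ be the interior of the support of $\lambda$. It is either $\R$ or a bounded interval with $l+r=-2\Delta$. By \eqref{eq:dual}, $u$ is finite $\lambda$-almost everywhere, and hence on $(-\infty,r)$.

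\smallskip
\noindent\textit{Step 3: bounded increments.}
Fix $x\in(l,r)$, and suppose that $u(x)>-u(-x-3\Delta)$. For $\pi$-almost every $(x',z)$ with $x'\ge x$, equality in \eqref{eq:dual} gives $-u(-z)\ge u(x')\ge u(x)$. Since $z\mapsto-u(-z)$ is nondecreasing, $z>x+3\Delta$. Hence
\[
\lambda\bigl([x,\infty)\bigr)\le\rho\bigl((x+3\Delta,\infty)\bigr)=\lambda\bigl((x+\Delta,\infty)\bigr),
\]
which is impossible for $x\in(l,r)$. Using \eqref{eq:dual} at $(x-\Delta,x+3\Delta)$, we conclude that
\begin{equation}\label{eq:incr}
u(x)\le-u(-x-3\Delta)\le u(x-\Delta)+D(4\Delta)\quad\text{for }x\in(l,r).
\end{equation}

If $r<\infty$, then \eqref{eq:incr} shows that the left limit $u(r-)$ is finite. In that case put $M=\max\{u(r-),-u(l+)\}\ge0$. Letting $x\uparrow r$ and $-z\downarrow l$ in \eqref{eq:dual} gives $M\le u(r-)+D(2\Delta)$. Replace $u$ by its truncation $T_M(u)$. This leaves $u$ unchanged on $(l,r)$ and preserves \eqref{eq:dual}.

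Whether or not $r$ is finite, $u$ is now real-valued, and
\begin{equation}\label{eq:incr2}
u(x+\Delta)-u(x)\le2C(4\Delta)\quad\text{for }x\in(l,r).
\end{equation}
If $x+\Delta<r$, this follows directly from \eqref{eq:incr}. Otherwise \eqref{eq:incr} gives $u(r-)\le u(x)+D(4\Delta)$, and we use $u(x+\Delta)\le M$.

\smallskip
\noindent\textit{Step 4: condition \eqref{eq:c2}.}
I use a truncation argument as in \citet{st}. Under $\pi$, both $x$ and $-z$ have law $\lambda$. Thus
\[
2v_n(\Delta)=\int\bigl[T_n(-u(-z))-T_n(u(x))\bigr]\,d\pi .
\]
By \eqref{eq:dual}, the integrand is almost surely nonnegative and increases to $D^+(z-x)$. By Step~1, $0\le v_n(\Delta)\uparrow V$. For $0<\varepsilon<\Delta$,
\[
v_n(\Delta-\varepsilon)\ge v_n(\Delta)-\int\bigl[u(x+\varepsilon)-u(x)\bigr]\,d\lambda(x).
\]
By \eqref{eq:incr2}, the last integrand is at most $2C(4\Delta)$, which proves \eqref{eq:lower}. It tends to zero $\lambda$-almost everywhere as $\varepsilon\downarrow0$, because $u$ is monotone and $\lambda$ has a density. Dominated convergence gives \eqref{eq:c2} with $v=V$.

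\smallskip
\noindent\textit{Step 5: the score.}
Let $h(y)=\inf_x\{u(x)+C^+(y-x)\}$. This function is nondecreasing, and $h\le u$. The definition and monotonicity of $D$ give $C^+(a)+C^+(a')\ge D^+(a+a')$. Hence, for all $x$, $x'$ and $y$,
\[
u(x)+C^+(y-x)+u(x')+C^+(-y-x')\ge u(x)+u(x')+D^+(-x'-x)\ge0,
\]
where the last step is \eqref{eq:dual} with $z=-x'$. So $h$ is finite and $h(y)+h(-y)\ge0$. Define
\[
\psi(y)=\tfrac12\bigl[h(y)-h(-y)\bigr].
\]
This function is odd and nondecreasing, and $\psi(y)\le h(y)\le u(x)+C(y-x)$. That is \eqref{eq:c1}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:convex}}

\begin{proof}
Write $\delta=\delta_{\min}$. By the symmetry of $F$, $2V(\Delta)$ is the minimum of $\E D(Z-X)$ over couplings in which $X\sim F$ and $Z$ has the law of $X+2\Delta$.

(i) The greatest convex minorant of $C$ equals $m|q|$ for $|q|\le\delta$ and $C(q)$ elsewhere. If $\Delta\ge\delta$, Jensen's inequality shows that the mean has resistance at least $C(\Delta)$. Shifting all prices by $\Delta$ biases every benchmark at that cost, so the mean is optimal.

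Now let $\Delta<\delta$. The mean has resistance at least $m\Delta$. Moving a mass $\Delta/q$ up by $q$, with $q=\delta$ or $q\to\infty$, shows that its resistance is exactly $m\Delta$. By Proposition~\ref{pr:general}, it is optimal if and only if $V(\Delta)=m\Delta$.

We have $C(q)\ge mq$, with equality exactly at $0$ and, if it is finite, at $\delta$. So $D(q)\ge mq$, with equality exactly on $\{0,\delta,2\delta\}$, or only at $0$ if $\delta=\infty$. Every coupling has $\E(Z-X)=2\Delta$. Thus $V(\Delta)=m\Delta$ if and only if $\delta<\infty$ and some coupling has $Z-X\in\{0,\delta,2\delta\}$ almost surely. Such a coupling makes the two laws agree modulo $\delta$.

Conversely, suppose they agree modulo $\delta$. Without dispersion this means $2\Delta=\delta$, and the coupling is immediate. With a density, fix a residue $x\in[0,\delta)$ and consider the three sequences
\[
\bigl(f(x+j\delta-t)\bigr)_{j\in\mathbb Z},\qquad t=0,\ 2\Delta,\ 2\delta .
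\]
For almost every $x$ they have the same finite sum. For $t<t'$, the difference $f(\cdot-t)-f(\cdot-t')$ is nonnegative to the left of $(t+t')/2$ and nonpositive to the right. So the three sequences increase in the sense of first-order stochastic dominance. The third is the first shifted by two places. The quantile coupling of the first two therefore moves mass up by zero, one or two places. Integrating over $x$ gives the required coupling.

(ii) Let $L(q)=k\mathbf 1_{\{q\ne0\}}+m|q|$, so that the proposed score is $\psi_L$. Under the cost $L$, its resistance is
\[
V_L\equiv m\Delta+\tfrac k2\Pr(|X|<\Delta),
\]
by \eqref{eq:Vlin}. For $q\neq0$ we have $C(q)\ge\max\{k,m|q|\}\ge L(q)/2$, so its resistance under $C$ is at least $V_L/2$. It remains to show that $V(\Delta)\le V_L$.

Convexity gives $c(q)\le mq$ for $0\le q\le\delta$. If $\delta=\infty$, then $C\le L$ and the claim follows. Otherwise put $s=2\delta$ and $t=2\Delta\le s$. Then $D(s)=ms$, and $D(q)\le k+mq$ on $[0,s]$; for $q>\delta$, split $q$ into $\delta$ and $q-\delta$. This settles the case of no dispersion.

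A symmetric, single-peaked density is a mixture of centred uniform densities. Couplings can be mixed and $V_L$ is linear in $F$, so it suffices to treat a uniform law on an interval of length $\ell$. After a translation, we must move the uniform law on $[0,\ell)$ to that on $[t,\ell+t)$ at a $D$-cost of at most $mt+k\min\{1,t/\ell\}$.

If $\ell\le t$, shift everything by $t$. If $\ell>t$, let $A=\{x\in[0,\ell):x\bmod s<t\}$, and leave the points outside $A$ in place. Move the points of $A$ below $\ell-s$ up by $s$, so that they fill $A\setminus[0,t)$. The rest of $A$ is a subset of $[\ell-s,\ell)$ of length $t$. Send it onto $[\ell,\ell+t)$ by the increasing length-preserving map, which moves each point up by at most $s$. The average displacement is $t$, and at most a fraction $t/\ell$ of the points have a displacement other than $0$ or $s$. The cost is therefore at most $mt+kt/\ell$.
\end{proof}

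\subsection{Proof of Proposition \ref{pr:necessary}}

\begin{proof}
Sufficiency follows from Proposition~\ref{pr:concave}. Suppose that $B$ is optimal at every $\Delta$. By Proposition~\ref{pr:general}, $R_B(\Delta)=D(2\Delta)/2$. Since $B$ is a location functional, this holds wherever $P$ lies.

Fix $a,b>0$ and let $\theta=D(2a)/(D(2a)+D(2b))$. Let $G$ put mass $\theta$ at $b$ and mass $1-\theta$ at $-a$. If $B(G)\ge0$, then producing $G$ from $P=-a$ creates a bias of at least $a$, so $\theta\,C(a+b)\ge D(2a)/2$. If $B(G)\le0$, then producing $G$ from $P=b$ gives $(1-\theta)\,C(a+b)\ge D(2b)/2$. In either case,
\begin{equation}\label{eq:mid}
C(a+b)\ge\tfrac12\bigl[D(2a)+D(2b)\bigr].
\end{equation}

Let $q^*\ge0$ be the supremum of the $q$ for which $c$ is concave on $[0,q]$, and suppose that it is finite. Then $c$ is concave, and hence subadditive, on $[0,q^*]$. The continuous function
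\[
q\mapsto\min_{0\le a\le q}\bigl[c(a)+c(q-a)\bigr]-c(q)
\]
vanishes on $[0,q^*]$. As $k>0$, it exceeds $-k$ on $[0,q^*+\varepsilon]$ for some $\varepsilon>0$. By \eqref{eq:D}, $D=C$ on that interval. Then \eqref{eq:mid} makes $c$ midpoint concave on $(0,q^*+\varepsilon]$. By continuity, $c$ is concave on $[0,q^*+\varepsilon]$, which contradicts the choice of $q^*$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:het}}

\begin{proof}
Apply Proposition~\ref{pr:bounds}(i) in every subpopulation. All the $G_i$ become symmetric around $\Delta$, at a total cost of $\sum_i\mu_iV_i(\Delta)<\infty$. No symmetric$^*$ benchmark has a higher resistance than this.

Now take a strategy of total cost $K<\sum_i\mu_iV_i(\Delta)$. Let $v_{i,n}$ be the functions in \eqref{eq:c2} for $\psi_i$, and let $w_i(b)=\liminf_nv_{i,n}(b)$. Summing \eqref{eq:key} over subpopulations gives
\[
S_n(b)\le K-\sum_i\mu_iv_{i,n}(b).
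\]
For $b\in(0,\Delta)$ we have $v_{i,n}(b)\ge-2C_i(4\Delta)$. This is \eqref{eq:lower} for the scores of Proposition~\ref{pr:general}, while $v_{i,n}(b)\ge0$ for those of Proposition~\ref{pr:concave}. The bound is summable against $\mu$, so Fatou's lemma gives
\[
\limsup_nS_n(b)\le K-\sum_i\mu_iw_i(b).
\]
Each $w_i$ is nondecreasing, with limit at least $V_i(\Delta)$ as $b\uparrow\Delta$. By monotone convergence, the right side is negative for some $b\in(0,\Delta)$. Hence $b^+\le b$. Applying the same argument to the mirror image of the strategy gives $b^-\ge-b$. The bias is therefore smaller than $\Delta$ in absolute value.

The last statement follows because $\psi_{C_i}$ depends on neither $F_i$ nor $\Delta$.
\end{proof}

\end{document}
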